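# The price of width in low-rank fine-tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dayi and Chen proved that online SGD learns a random rank-1 perturbation of a known two-layer network of width $k$ from $dk^{O(1)}$ Gaussian examples, for a broad class of activations. The perturbation has only $d+k$ parameters, so one might hope to remove the factor $k^{O(1)}$. We show that no low-degree estimator can do so, even with orthonormal pre-trained features and a random perturbation.

For binary labels we prove low-degree lower bounds and give matching polynomial-time algorithms, for every bounded activation and every perturbation at least comparable in norm to the base weights. At comparable norm, and with a nonzero first Hermite coefficient, the sample complexity is $\tilde\Theta(dk^{1-1/(p-1)})$. Here $p$ is the first positive *even* degree in the activation's Hermite expansion. Exhaustive search needs only $O(d)$ examples whenever $p$ is finite. We also locate the transition from fine-tuning to feature learning, which Dayi and Chen left open. Finally, the gap persists without noise: for an explicit activation with exact labels, the threshold is $\tilde\Theta(dk^{1/6})$.

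## 1 Introduction

Low-rank adaptation [HSW+22] fits a pre-trained network to a new task by training a low-rank correction to its weights. Dayi and Chen [DC24] proposed a student-teacher model in which this can be analyzed outside the kernel regime. Take $k$ orthonormal pre-trained features and a rank-1 correction whose norm is a small constant times $\sqrt k$. They showed that online SGD finds the direction of the correction in $\tilde O(dk^3)$ or $\tilde O(dk^4)$ steps. The Hermite expansion of the activation, which sets the exponent of $d$ when learning from scratch [AGJ21], has almost no effect on these bounds.

Linear dependence on $d$ is the best one can hope for. But the width of a layer is often comparable to its input dimension, and then $k^{O(1)}$ is the dominant factor. This leads to our question:

> *Must efficient fine-tuning pay for the width of the base model, and if so, how much?*

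We find that the price is a power of $k$, and that the Hermite expansion reappears in its exponent.

### 1.1 Problem formulation

Write the input as $(z,x)\sim N(0,I_{k+d})$. The vector $z\in\mathbb R^k$ holds the coordinates along orthonormal pre-trained features $w_1,\dots,w_k$, and $x\in\mathbb R^d$ is the orthogonal component. The base model is $\frac1k\sum_i\sigma(z_i)$.

As in the analysis of [DC24], the teacher replaces $w_i$ by the unit vector along $w_i+\xi c_iu$. Here $u\in\mathbb S^{d-1}$, and $c=s/\sqrt k$ with $s\in\{\pm1\}^k$. Thus
$$f^*(z,x)=\frac1k\sum_{i=1}^k\sigma(\varepsilon z_i+\rho s_it),\qquad t=\langle u,x\rangle,\quad \varepsilon^2=\frac{k}{k+\xi^2},\quad \rho^2=1-\varepsilon^2 .$$

The learner knows the base model and $\xi$, and sees $n$ independent examples $(z,x,y)$. Labels are either *exact*, $y=f^*(z,x)$, or *binary*, $y\in\{\pm1\}$ with $\mathbb E[y\mid z,x]=f^*(z,x)$. Binary labels are a case of unbiased, moment-bounded noise, to which [DC24] remark that their analysis extends.

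The *overlap* of two unit vectors is their squared inner product. An algorithm *recovers* $u$ if, with probability $1-o(1)$ as $d\to\infty$, its output has overlap $1-o(1)$ with $u$.

### 1.2 Our contributions

#### 1.2.1 Assumptions

We take $k\le d$ and $\xi=\Omega(\sqrt k)$, so $\rho=\Omega(1)$. In the lower bounds $u$ and $s$ are independent and uniform. The normalization, orthogonality, randomness and separation assumptions of [DC24] therefore all hold.

Let $\mu_j$ be the Hermite coefficients of $\sigma$, and define
$$q=\min\{j\ge1:\mu_j\ne0\},\qquad p=\min\{j\ge2\text{ even}:\mu_j\ne0\}.$$
The first is the usual information exponent. Odd activations have $p=\infty$. Every even value of $p$ is attained by adding a suitable finite sum of cosines to $\tanh$.

#### 1.2.2 Model of computation

A statistic has *degree $D$* if it is a sum of terms of the following kind. Each term involves at most $D$ examples and is a polynomial of degree at most $D$ in their $x$'s. Its coefficients are arbitrary functions, with finite moments, of their $(z,y)$'s. In particular, label transformations are allowed. Following [SW22], put
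$$\mathrm{Corr}_D=\sup_U\frac{\mathbb E\langle U,uu^\top\rangle}{(\mathbb E\|U\|_F^2)^{1/2}},$$
where $U$ ranges over matrices with degree-$D$ entries. If $\hat u$ recovers $u$, then $\hat u\hat u^\top$ attains ratio $1-o(1)$.

We say that *low-degree estimators require $\tilde\Omega(n_0)$ examples* if for each $C\ge1$ there is $C'$ such that $\mathrm{Corr}_D\to0$ for $D=\lceil\log^Cd\rceil$ and $n\le n_0/\log^{C'}d$. Such bounds are unconditional for this class. They are standard evidence, though not proof, of hardness for noise-tolerant polynomial-time algorithms [Wei25].

#### 1.2.3 Statement of results

Below, a *threshold* means a low-degree lower bound together with a polynomial-time algorithm matching it up to logarithmic factors.

**Dependence on width.**

**Theorem 1** (Informal, see Theorem 4 and Corollary 5). *For binary labels and $\xi\asymp\sqrt k$, the threshold is*
$$dk^{1-\frac1{p-1}}+\mathbf 1\{q\ge3\}\,d^{1/2}k^{3/2}.$$

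For finite $p$, exhaustive search reaches any fixed accuracy with $O(d)$ examples. Dayi and Chen asked whether worst-case fine-tuning has computational-statistical gaps. Theorem 1 exhibits one already in their average-case model, whenever $4\le p<\infty$. It also shows that the best exponent of $k$ valid for all bounded activations is exactly $1$.

**Dependence on scale.** Dayi and Chen anticipated a transition to feature learning near $\xi=d^{1/4}k^{1/2}$, and asked whether fine-tuning keeps working up to that point.

**Theorem 2** (Informal, see Corollary 5). *For binary labels, the threshold has an explicit formula at every $\xi=\Omega(\sqrt k)$. For odd activations with $q\ge3$, it grows like $(\xi^2/k)^{q-2}$ and saturates at $\xi\asymp d^{1/4}k^{1/2}$. For even $q\ge4$, it saturates earlier, at $\xi\asymp d^{1/4}k^{1/2-1/(2q-4)}$.*

**Exact labels.** The gap does not come from label noise alone.

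**Theorem 3** (Informal, see Theorem 6). *With exact labels and $\xi=2\sqrt k$, an explicit smooth activation has threshold $dk^{1/6}$. For $\xi=\bar\xi\sqrt k$ with any constant $\bar\xi>0$, there are activations converging to $\tanh$ for which low-degree estimators require $dk^{\Omega(1)}$ examples.*

The second statement covers the small $\bar\xi$ of [DC24], but its activation varies with $k$. We do not obtain a fixed activation, exact labels and small $\bar\xi$ simultaneously.

### 1.3 Related work

**Theory of fine-tuning.** The closest work is [DC24], whose lower bound concerns learning from scratch. Later papers analyze one-pass LoRA for a single neuron [NLB26] and two-timescale fine-tuning of ReLU networks [BF26]. They study particular training algorithms, whereas we ask what width costs a broad class of estimators.

**Single-index models.** For a fixed link, Damian, Pillaud-Vivien, Lee and Bruna [DPLB24] showed that the generative exponent governs the sample complexity. We use their conditional Hermite coefficients and their observation that $t^2e^{-t^2}$ has generative exponent $4$. Hard links with binary labels appear in [MM18], and cosine links in [SZB21].

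Our labels have low-order coefficients that are nonzero but vanish as $k$ grows. Detection is then easier than recovery, so the detection bounds of [DPLB24] cannot give our thresholds.

Our algorithms combine known tools: power iteration from side information [MR14], noisy power iteration [HP14], and partial traces [HSSS16, DPLB24]. That low-order signals can unlock higher-order ones is also the theme of [BG24].

**Low-degree estimation.** We use the method of Schramm and Wein [SW22], in the dual form of [SW25]. Appendix A follows their cumulant argument, and Appendix B.1 adapts their planted clique recursion. See [FS26] for recent results on tensor PCA. Our variational formula resembles the annealed Franz–Parisi criterion, which [TWZ26] relate to low-degree estimation in Gaussian additive models. Our models are not additive.

### 1.4 Technical preliminaries

**Notation.** Set $\Lambda=\log d$, $K=4D$ and $\bar s=\frac1k\sum_is_i$. Call $s$ *typical* if $1/\Lambda\le\sqrt k|\bar s|\le\Lambda$. This has probability $1-O(1/\Lambda+k^{-1/2})$.

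**Bounds.** Constants may depend on $\sigma$ and on a lower bound for $\xi/\sqrt k$. In Theorem 6(b) they are uniform over the family. Tildes hide powers of $\Lambda$.

**Hermite analysis.** Let $\varphi$ be the Gaussian density, $h_l$ the normalized Hermite polynomials, and $H_\gamma$ their products indexed by multi-indices. The Hermite tensor $\mathbf H_l(x)$ satisfies $\mathbb E[\mathbf H_l(x)\mid t]=h_l(t)u^{\otimes l}$ and $\|\langle\mathbf H_l,T\rangle\|_2\le\|T\|_F$. By hypercontractivity, a Gaussian polynomial $P$ of degree $l$ has $\|P\|_r\le(r-1)^{l/2}\|P\|_2$ for $r\ge2$.

## 2 Main results

### 2.1 Binary labels

For $1\le R\le d$, let $\alpha=\sqrt{R/d}$ and $\beta=\min\{1,\sqrt{R/k}\}$. Define $\Psi=\Psi_1+\Psi_2$ by
$$(\Psi_1,\Psi_2)=\begin{cases}\bigl(\alpha/k,\ \ \alpha^p\bigr)&q=1,\\[2pt]
\bigl(\varepsilon^{2(q-1)}\alpha\beta/k,\ \ \varepsilon^{2(q-2)}\alpha^2/k+\alpha^q/k+\alpha^p\bigr)&q\ge2,\end{cases}$$
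omitting $\alpha^p$ if $p=\infty$. Set
$$n^*=\max_{1\le R\le d}\frac{R}{\Psi(R)}.$$

**Theorem 4.** *Fix $\sigma$ with $|\sigma|\le1/2$ and $q<\infty$.*

*(a) With binary labels, low-degree estimators require $\tilde\Omega(n^*)$ examples.*

*(b) With binary or exact labels, a polynomial-time algorithm recovers $u$ from $\tilde O(n^*)$ examples, for every $u$ and every typical $s$.*

**Corollary 5.** *Let $\tau=1+\xi^2/k$.*

*(a) If $\tau=O(1)$, then $n^*\asymp dk^{1-1/(p-1)}+\mathbf 1\{q\ge3\}d^{1/2}k^{3/2}$.*

*(b) If $p=\infty$ and $q\ge3$, then $n^*\asymp dk\min\{\tau,\sqrt d\}^{q-2}$.*

*(c) If $q=p\ge4$, then*
$$n^*\asymp\min\bigl\{d^{p/2},\ dk\tau^{p-2},\ dk^{1-\frac1{p-1}}\tau^{p-2}+d^{1/2}k^{3/2}\tau^{p-1}\bigr\}.$$
*This is of order $d^{p/2}$ exactly when $\tau\gtrsim\sqrt d\,k^{-1/(p-2)}$.*

### 2.2 Exact labels

**Theorem 6.** *Let $d^{\Omega(1)}\le k\le d$ and let the labels be exact.*

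*(a) Take $\xi=2\sqrt k$ and*
$$\sigma(a)=\tanh a+(10a^2-1)e^{-5a^2/2}.$$
*Low-degree estimators require $\tilde\Omega(dk^{1/6})$ examples. A polynomial-time algorithm recovers $u$ from $\tilde O(dk^{1/6})$ examples, for every $u$ and every typical $s$.*

*(b) Take $\xi=\bar\xi\sqrt k$ for any constant $\bar\xi>0$, and*
$$\sigma_k(a)=\tanh a+e^{-\omega}\cos(\omega a),\qquad\omega^2=\frac{\log k}{1+\rho^2}.$$
*For every $\vartheta<\bar\xi^2/(2+4\bar\xi^2)$, low-degree estimators require $\tilde\Omega(dk^\vartheta)$ examples.*

*Both lower bounds hold even if $s$ is revealed, and after adding any independent noise to the labels.*

Every derivative of these activations is bounded uniformly in $k$. They therefore meet the activation assumption of [DC24] with uniform constants. The last sentence of the theorem matters because lattice methods can beat low-degree predictions when labels are exponentially precise [SZB21].

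For comparison, the statistical cost carries no factor of $k$. The next bound applies to the activation in Theorem 6(a), which has $p=4$.

**Proposition 7.** *Fix a bounded $\sigma$ with $p<\infty$, and fix $\delta>0$. In either label model, exhaustive search on $O(d)$ examples attains overlap $1-\delta$ with probability $1-o(1)$.*

## 3 Technical overview

### 3.1 Width averages out the pre-trained features

Let $m$ and $m_o$ be the even and odd parts of $t\mapsto\mathbb E\,\sigma(\varepsilon z_1+\rho t)$. Then
$$\mathbb E[f^*\mid t]=m(t)+\bar s\,m_o(t).$$
So $f^*$ is within about $k^{-1/2}$ of the single-index model $m(t)$. This model ignores the pre-trained features, and its information exponent is $p$.

More precisely, put $\sigma_{l,r}=\mu_{l+r}\binom{l+r}{l}^{1/2}\rho^l\varepsilon^r$. The Hermite addition formula gives
$$f^*=\sum_{l\ge0}h_l(t)\cdot\frac1k\sum_{i=1}^ks_i^l\Bigl(\sigma_{l,0}+\sum_{r\ge1}\sigma_{l,r}h_r(z_i)\Bigr).\tag{1}$$
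Let $b_l=\sum_{r\ge1}\sigma_{l,r}^2$. If $|\sigma|\le1/2$, then $b_l\le1$. For $l<q$ we also have
$$b_l\le\varepsilon^{2(q-l)}\sup_{j\ge q}j^l\varepsilon^{2(j-q)}=O(\varepsilon^{2(q-l)}).\tag{2}$$

To see where the exponent comes from, take $q=1$. The term linear in $t$ has squared size about $1/k$, and yields overlap $\alpha\approx n/(dk)$. The degree-$p$ term can amplify this overlap once $n\alpha^{p-2}\gtrsim d$. The two conditions meet at $n=dk^{1-1/(p-1)}$. Merely detecting the linear term takes only about $k\sqrt d$ examples, so we must bound estimation directly.

### 3.2 Reducing lower bounds to counting

We use two consequences of Cauchy–Schwarz.

*Side information.* $\mathrm{Corr}_D^2$ is at most the average of its conditional values given any side information. Write $u=Ou'$ with $O$ Haar distributed, and reveal $O$. Since degree is invariant under rotating $x$, we may replace the uniform prior on $u$ by any prior on the sphere. We may also reveal $\bar s$ and assume $\sqrt k|\bar s|\le\Lambda$, at an additive cost of $o(1)$.

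*Certificates.* Suppose a random matrix $Z$, possibly on a larger probability space, satisfies $\mathbb E\langle Z,U\rangle=\mathbb E\langle uu^\top,U\rangle$ for all degree-$D$ matrices $U$. Then $\mathrm{Corr}_D^2\le\mathbb E\|Z\|_F^2$.

Our certificates are indexed by hypergraphs. Consider $j+1$ nonempty edges, having in total $L_u$ legs labeled from a set of size $N$ and $L_c$ legs labeled from a disjoint set of size $M$. Put $L=L_u+L_c$. A labeling is *good* if every label is used an even number of times, and the edges cannot be split into two nonempty groups with no common label.

**Lemma 8.** *Let $1\le R\le N$, and also $R\le M$ if $L_c>0$. The number of good labelings is at most $L^LR^{-j}(NR)^{L_u/2}(MR)^{L_c/2}$.*

*Proof.* There are at most $L^L$ patterns of equalities among the legs. Suppose a good pattern has $v_u$ and $v_c$ distinct labels of the two kinds. Evenness gives $v_u\le L_u/2$ and $v_c\le L_c/2$. The edges can be ordered so that each one after the first repeats an earlier label, so $v_u+v_c\le L-j$. The number of labelings with this pattern is thus at most
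$$(N/R)^{v_u}(M/R)^{v_c}R^{v_u+v_c}\le(N/R)^{L_u/2}(M/R)^{L_c/2}R^{L-j}.\qquad\square$$

The parameter $R$ interpolates between the two constraints. Optimizing it produces $n^*$ (Appendix A).

### 3.3 Lower bounds without noise

The method of [SW22] needs independent noise in the data. Exact labels supply none, so we hide $u$ on a random set of coordinates and use the remaining coordinates as noise. This gives a general bound, proved in Appendix B.1.

**Proposition 9.** *Let the examples be $(x,Y)$, where $Y$ is generated from $t=\langle u,x\rangle$ by any channel, possibly depending on $d$, and plays the role of $(z,y)$. Put $\zeta_l(Y)=\mathbb E[h_l(t)\mid Y]$. Fix an integer $r\ge4$. Suppose $\mathbb E|\zeta_l|\le\chi$ for $1\le l<r$, where $1/d\le\chi\le1$. Then low-degree estimators require $\tilde\Omega(d\chi^{-(r-2)/(r-1)})$ examples.*

We choose $\sigma$ so that $m(t)$ carries little or no low-order information about $t$. The fluctuation of size $k^{-1/2}$ leaks some, mainly within distance $k^{-1/4}$ of a critical point of $m$. Appendix B.2 quantifies this leak.

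**Lemma 10.** *Fix $s$ with $\sqrt k|\bar s|\le\Lambda$, and let $Y=(z,y)$. In the setting of Theorem 6(a), $\mathbb E|\zeta_l|=\tilde O(k^{-1/4})$ for $l=1,2,3$. In that of Theorem 6(b), $\mathbb E|\zeta_l|\le k^{-\vartheta_0+o(1)}$ for each fixed $l\ge1$, where $\vartheta_0=\bar\xi^2/(2+4\bar\xi^2)$.*

### 3.4 Putting everything together

Theorem 4(a) is proved in Appendix A. All upper bounds are proved in Appendix C.

*Proof of the lower bounds in Theorem 6.* Reveal $s$, and apply Lemma 10 and Proposition 9. For (a), take $r=4$, which gives $d(k^{-1/4})^{-2/3}=dk^{1/6}$. For (b), take $r$ with $\vartheta_0(r-2)/(r-1)>\vartheta$. Independent label noise can only decrease $\mathbb E|\zeta_l|$, by Jensen's inequality. $\square$

*Proof of Corollary 5.* We maximize over $\alpha\in[d^{-1/2},1]$. If $p=2$, then $R/\Psi\le d$, and this order is attained at $R=d$. If $q=1$ and $p\ge4$, then $R/\Psi\asymp d\min\{k\alpha,\alpha^{2-p}\}$, which is largest at $\alpha=k^{-1/(p-1)}$. If $q\ge3$, then
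$$R/\Psi\asymp\min\bigl\{k\tau^{q-1}\max(d\alpha,\sqrt{dk}),\ dk\tau^{q-2},\ dk\alpha^{2-q},\ d\alpha^{2-p}\bigr\}.$$
Terms containing $\alpha^{2-p}$ are omitted when $p=\infty$.

Treat the two entries of the inner maximum separately. For $\sqrt{dk}$, the best choice is $\alpha=d^{-1/2}$. For $d\alpha$, it is, up to constants, the larger of $d^{-1/2}$ and $k^{-1/(p-1)}/\tau$ in all three cases. Substitution gives the formulas.

In (c), the middle term reaches $d^{p/2}$ at $\tau=\sqrt d\,k^{-1/(p-2)}$. At that point the last term is at least $d^{p/2}$, since $(p-1)/(p-2)\le3/2$. $\square$

## 4 Outlook

Several questions remain. Our algorithms are not SGD, and we do not know whether gradient-based training attains $n^*$. With exact labels, we do not know the largest possible exponent of $k$, or whether a fixed activation gives a gap at small $\bar\xi$. It would also be valuable to derive these lower bounds from a standard hardness assumption.

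## References

[AGJ21] G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.

[BF26] E. Boursier, N. Flammarion. Two-timescale fine-tuning provably learns new features for two-layer ReLU networks. arXiv:2609.34667.

[BG24] L. Bardone, S. Goldt. Sliding down the stairs: how correlated latent variables accelerate learning with neural networks. *ICML*, 2024.

[DC24] A. K. Dayi, S. Chen. Gradient dynamics for low-rank fine-tuning beyond kernels. arXiv:2411.15385. Conference version: Low-rank fine-tuning lies between lazy training and feature learning, *COLT*, 2025.

[DPLB24] A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

[FS26] D. Fu, Y. Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.

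[HP14] M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. *NeurIPS*, 2014.

[HSSS16] S. Hopkins, T. Schramm, J. Shi, D. Steurer. Fast spectral algorithms from sum-of-squares proofs. *STOC*, 2016.

[HSW+22] E. Hu et al. LoRA: low-rank adaptation of large language models. *ICLR*, 2022.

[MM18] M. Mondelli, A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *COLT*, 2018.

[MR14] A. Montanari, E. Richard. A statistical model for tensor PCA. *NeurIPS*, 2014.

[NLB26] G. Nwemadji, B. Loureiro, J. Barbier. When pre-training hurts LoRA fine-tuning: a dynamical analysis via single-index models. arXiv:2602.02855.

[NP13] I. Nourdin, G. Poly. Convergence in total variation on Wiener chaos. *Stochastic Process. Appl.*, 2013.

[SW22] T. Schramm, A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

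[SW25] Y. Sohn, A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

[SZB21] M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.

[TWZ26] K. Tsirkas, L. Wang, I. Zadik. The monotonicity of the Franz–Parisi potential is equivalent with low-degree MMSE lower bounds. arXiv:2603.20070.

[Wei25] A. S. Wein. Computational complexity of statistics: new insights from low-degree polynomials. arXiv:2506.10748.

## Appendix A: Lower bound for binary labels

We prove Theorem 4(a). Fix $R\in[1,d]$, with $\alpha$ and $\beta$ as in Section 2.1.

### A.1 Side information

Take $u$ uniform on $\{\pm d^{-1/2}\}^d$, and assume $\sqrt k|\bar s|\le\Lambda$.

If $k\le4\Lambda^2R$, reveal $s$. In this case $2\Lambda\beta\ge1$.

Otherwise, reveal a uniformly random maximum matching between the positive and negative entries of $s$, as a set of unordered pairs. Also reveal the signs of the unmatched entries. The orientations of the pairs remain independent and uniform. Here $|\bar s|\le\min\{1/2,\Lambda\beta\}$, so the number of pairs is $M\ge k/4\ge R$, and $\sqrt{R/M}\le2\beta$.

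In both cases $c=c_0+c_1$ with disjoint known supports, where $c_0$ is known and $\|c_0\|^2\le2\Lambda\beta$. The vector $c_1$ is either zero or the image of a uniform $c'\in\{\pm M^{-1/2}\}^M$ under a known linear contraction. All expectations below are conditional on this information.

### A.2 The certificate

Let $Q$ be the law under which $(z,x)$ is Gaussian and $y$ is an independent uniform sign. An example has density $1+yf^*=\frac12+\frac12(1+2yf^*)$ with respect to $Q$. We may therefore generate example $X_a$ as follows. Draw $G_a\sim Q$. With probability $1/2$ set $X_a=G_a$, and otherwise draw $X_a$ afresh from the density $1+2yf^*\ge0$.

Let $e$ range over the nonconstant members of the orthonormal basis $\{y^iH_\gamma(z,x):i\in\{0,1\}\}$ of $L^2(Q)$. Put $F_e=\mathbb E[e(X_a)\mid u,s]$. This is zero if $i=0$, and is a Hermite coefficient of $f^*$ if $i=1$. We have
$$\mathbb E[e(X_a)\mid G,u,s]=\tfrac12e(G_a)+F_e.\tag{3}$$

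Let $S$ range over sets of at most $D$ pairs $(a,e)$, with distinct $a$'s and total $x$-degree at most $D$. The functions $\psi_S(X)=\prod_{(a,e)\in S}e(X_a)$ span a dense subspace of the degree-$D$ statistics. By (3),
$$\mathbb E[\psi_T(G)\psi_S(X)]=\mathbf 1\{T\subseteq S\}\,2^{-|T|}\,\mathbb E\prod_{(a,e)\in S\setminus T}F_e .$$

Let $\kappa_T$ be the matrix of joint cumulants of $uu^\top$ with $(F_e)_{(a,e)\in T}$. The moment-cumulant formula says
$$\mathbb E[uu^\top\psi_S(X)]=\mathbb E\Bigl[uu^\top\prod_SF_e\Bigr]=\sum_{T\subseteq S}\kappa_T\,\mathbb E\prod_{S\setminus T}F_e.$$
Hence $Z=\sum_T2^{|T|}\kappa_T\psi_T(G)$ is a certificate. The bound below shows that this series converges in $L^2$.

Let $F^{(l)}$ be the vector of those $F_e$ with $x$-degree $l$. By (1), $F^{(0)}$ is deterministic, so cumulants involving it vanish. Therefore
$$\mathrm{Corr}_D^2\le\sum_{j\ge0}(4n)^j\sum_{\substack{l_1,\dots,l_j\ge1\\ l_1+\dots+l_j\le D}}\bigl\|\kappa(uu^\top,F^{(l_1)},\dots,F^{(l_j)})\bigr\|_F^2.\tag{4}$$

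### A.3 Bounding the cumulants

By (1), up to a fixed linear isometry,
$$F^{(l)}=\begin{cases}(\sigma_{l,0}^2+b_l/k)^{1/2}\,u^{\otimes l}&l\text{ even},\\ \bigl(\sigma_{l,0}\bar s\,u^{\otimes l},\ \sqrt{b_l/k}\;c\otimes u^{\otimes l}\bigr)&l\text{ odd}.\end{cases}$$
So $F^{(l)}$ is the image of $(\sqrt{A_l}\,u^{\otimes l},\sqrt{B_l}\,c'\otimes u^{\otimes l})$ under a known linear contraction, where
$$(A_l,B_l)=\begin{cases}(\mu_l^2+b_l/k,\ 0)&l\text{ even},\\ \bigl((\Lambda^2\mu_l^2+2\Lambda\beta b_l)/k,\ b_l/k\bigr)&l\text{ odd}.\end{cases}$$
The second component is absent if $s$ was revealed. Cumulants are multilinear, so substituting these vectors for $F^{(l)}$ can only increase (4).

Choose one of the two components in each of the $j$ slots. This defines $j+1$ edges, one of them for $uu^\top$, with $L_u=2+\sum_a l_a$, $L_c\le j$ and $L\le K$. Apart from the factors $\sqrt{A_l}$ and $\sqrt{B_l}$, each tensor entry is $d^{-L_u/2}M^{-L_c/2}$ times a joint cumulant of $j+1$ monomials in independent signs.

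This cumulant vanishes unless the labeling is good. Indeed, flipping a sign that occurs an odd number of times negates it, and a joint cumulant of two independent groups is zero. Its absolute value is at most $\sum_\pi(|\pi|-1)!\le(j+1)^j\le K^j$, where $\pi$ ranges over partitions of the edges.

By Lemma 8, the squared entries sum to at most $K^{2j+L}R^{-j}\alpha^{L_u}(2\beta)^{L_c}$ times the product of the chosen $A_l$'s and $B_l$'s. Thus
$$\mathrm{Corr}_D^2\le(K\alpha)^2\sum_{j\ge0}\Bigl[\frac{4nK^2}{R}\sum_{l\ge1}(A_l+2K\beta B_l)(K\alpha)^l\Bigr]^j.\tag{5}$$

### A.4 Choosing $R$

Suppose $K\alpha\le1/2$. We bound the inner sum in (5) term by term.

- The terms containing $\mu_l^2$ contribute $\tilde O(\alpha^p+\alpha^q/k)$.
- The terms containing $b_l$ with $l\ge q$ contribute $\tilde O(\alpha^q/k)$.
- For $2\le l<q$, use (2) and $\varepsilon^{2(q-l)}\alpha^l\le\varepsilon^{2(q-2)}\alpha^2+\alpha^q$.
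- For $l=1<q$, (2) gives $\tilde O(\varepsilon^{2(q-1)}\alpha\beta/k)$.

The bracket in (5) is therefore $\tilde O(n\Psi(R)/R)$.

Let $R^*$ attain $n^*$, and take $R=\max\{1,R^*/K^4\}$. Then $K\alpha\le\max\{K/\sqrt d,1/K\}\to0$. Since $\Psi$ is nondecreasing, $R/\Psi(R)\ge n^*/K^4$. For $n\le n^*/\Lambda^{C'}$ with $C'$ large, the bracket is at most $1/2$. Hence $\mathrm{Corr}_D^2\le2(K\alpha)^2\to0$. $\square$

## Appendix B: Lower bound for exact labels

### B.1 Proof of Proposition 9

**The prior.** Partition $[d]$ into $N=\lfloor d/(2D)\rfloor$ blocks of sizes between $2D$ and $K$. Independently in each block, choose one uniformly random *active* coordinate and give it a uniform value in $\{\pm N^{-1/2}\}$. All other coordinates of $u$ are zero.

Let $X\in\mathbb R^{n\times d}$ have rows $x_a$. Condition on $Y_1,\dots,Y_n$, which are independent of $u$. Given $u$, the inactive columns of $X$ are standard Gaussian and independent of the active ones. So we may take a standard Gaussian matrix $G$, independent of $u$, the labels and the active columns of $X$, that agrees with $X$ on the inactive columns.

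**The certificate.** For $\gamma\in\mathbb N^{n\times d}$ with rows $\gamma_a$ and $|\gamma|\le D$,
$$J_\gamma(u):=\mathbb E[H_\gamma(X)\mid u]=\prod_a\binom{|\gamma_a|}{\gamma_a}^{1/2}\zeta_{|\gamma_a|}(Y_a)\,u^{\gamma_a}.$$
This vanishes if $\gamma$ uses an inactive column.

Write $\nu\sqsubseteq\gamma$ if $\nu$ is obtained by zeroing some columns of $\gamma$. Given $u$, the product $H_\nu(G)H_\gamma(X)$ has mean zero unless $\nu$ is the inactive part of $\gamma$. Hence
$$\Gamma_{\nu\gamma}:=\mathbb E[H_\nu(G)H_\gamma(X)]=\mathbf 1\{\nu\sqsubseteq\gamma\}\,\mathbb E\bigl[\mathbf 1\{\nu\text{ uses no active column}\}\,J_{\gamma-\nu}(u)\bigr].$$
A union bound gives $\Gamma_{\gamma\gamma}\ge1/2$.

For each $(i,i')$, define $\kappa_\gamma$ recursively by
$$\sum_{\nu\sqsubseteq\gamma}\kappa_\nu\Gamma_{\nu\gamma}=\mathbb E[u_iu_{i'}J_\gamma(u)].\tag{6}$$
Then $Z_{ii'}=\sum_\gamma\kappa_\gamma H_\gamma(G)$ is a certificate. Removing the conditioning on the labels,
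$$\mathrm{Corr}_D^2\le\sum_{i,i'}\sum_{|\gamma|\le D}\mathbb E_Y\kappa_\gamma^2 .$$

**Only good labelings contribute.** Regard $(i,i')$ and the nonzero rows of $\gamma$ as edges. Each unit of degree is a leg, labeled by its block. We show by induction on $|\gamma|$ that $\kappa_\gamma=0$ unless this labeling is good.

Suppose some block occurs an odd number of times. The right side of (6) vanishes by sign symmetry. For each $\nu\ne\gamma$ in the sum, that block occurs an odd number of times either in $\gamma-\nu$ or in $\nu$ together with $(i,i')$. Accordingly $\Gamma_{\nu\gamma}=0$ or $\kappa_\nu=0$. So $\kappa_\gamma=0$.

Suppose instead that $\gamma=\gamma'+\gamma''$, where $\gamma''\ne0$ shares no row with $\gamma'$ and no block with $\gamma'$ or $(i,i')$. By induction, the only $\nu\neq\gamma$ that contribute to (6) satisfy $\nu\sqsubseteq\gamma'$. For these, independence of the blocks gives $\Gamma_{\nu\gamma}=\Gamma_{\nu\gamma'}\,\mathbb EJ_{\gamma''}$. The right side of (6) factors in the same way. Equation (6) for $\gamma'$ now gives $\kappa_\gamma\Gamma_{\gamma\gamma}=0$.

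**Size of the coefficients.** Let $W_l$ be the maximum of $\mathbb E\prod_h\zeta_{l_h}(Y)^2$ over all ways of writing $l=\sum_hl_h$ with positive parts. Hölder's inequality with exponents $l/l_h$, followed by Jensen's inequality and hypercontractivity, gives $W_l\le(2l)^l\le K^l$ for $l\le D$.

For $l<r$ we can do better. With $\zeta=\max_{1\le l<r}|\zeta_l|$,
$$W_l\le\mathbb E\bigl[\zeta^{1-1/\Lambda}(1+\zeta)^{2r+1}\bigr]\le(r\chi)^{1-1/\Lambda}\,\|(1+\zeta)^{2r+1}\|_\Lambda=\tilde O(\chi),$$
since $\chi^{-1/\Lambda}\le e$.

Let $\gamma$ have $j$ nonzero rows, of degrees $l_1,\dots,l_j$, and put $L=2+|\gamma|$. Unrolling (6) writes $\kappa_\gamma$ as a sum, over strictly increasing chains $\nu_0\sqsubset\dots\sqsubset\nu_h=\gamma$, of the terms
$$(-1)^h\,\frac{\mathbb E[u_iu_{i'}J_{\nu_0}]\;\Gamma_{\nu_0\nu_1}\cdots\Gamma_{\nu_{h-1}\nu_h}}{\Gamma_{\nu_0\nu_0}\cdots\Gamma_{\nu_h\nu_h}} .$$
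There are at most $(|\gamma|+1)^{|\gamma|}$ chains, and each denominator is at least $2^{-|\gamma|}$.

A chain splits the degree of each row into parts. Since the labels are independent, each numerator has $L^2(Y)$ norm at most $N^{-L/2}\prod_a(l_a!\,W_{l_a})^{1/2}$. Thus
$$\mathbb E_Y\kappa_\gamma^2\le K^{3L}N^{-L}\prod_aW_{l_a}.$$

**Summation.** There are at most $n^j$ choices of rows and at most $K^L$ choices of positions within blocks. Lemma 8 counts the block labels. With $\alpha=\sqrt{R/N}$ we get
$$\mathrm{Corr}_D^2\le(K^5\alpha)^2\sum_{j\ge0}\Bigl[\frac nR\sum_{l=1}^DW_l(K^5\alpha)^l\Bigr]^j.$$

Take $\alpha=K^{-7}\chi^{1/(r-1)}$. For large $d$ we have $1\le R\le N$, because $\chi^{1/(r-1)}\ge d^{-1/3}$. The inner sum is at most $\tilde O(\chi\alpha)+2(K^6\alpha)^r=\tilde O(\chi\alpha)$. The bracket is therefore $\tilde O(n\chi^{(r-2)/(r-1)}/d)$. When it is at most $1/2$, we get $\mathrm{Corr}_D^2\le2K^{-4}\to0$. $\square$

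### B.2 Proof of Lemma 10

Let $f_z(t)$ be the teacher as a function of $t$. Put $w=h_l\varphi$, and write $f_\#w$ for the image of the signed measure $w\,dt$ under $f$. Then
$$\mathbb E|\zeta_l|=\mathbb E_z\|(f_z)_\#w\|_{TV}.$$

Let $\Delta=f_z-m$ and $\eta=\Lambda^2/\sqrt k$. With probability at least $1-1/d$ over $z$,
$$|\Delta|,\ |\Delta'|,\ |\Delta''|\le\eta\quad\text{on }[-\Lambda,\Lambda].$$
This follows from $|\bar s|\le\Lambda/\sqrt k$, Hoeffding's inequality on a grid of mesh $1/k$, and the boundedness of $\sigma$ and its first three derivatives. The other $z$ contribute at most $1/d$, so fix a $z$ satisfying these bounds.

We compare the image measures by integration by parts, a standard technique (see, e.g., [NP13]). Let $\psi$ be a $C^1$ cutoff with values in $[0,1]$, supported where $|t|\le\Lambda$ and $|m'|\ge2\eta$. Put $m_\theta=m+\theta\Delta$ for $0\le\theta\le1$. For a smooth test function $g$ with $|g|\le1$,
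$$\frac{d}{d\theta}\int g(m_\theta)\,\psi w=-\int g(m_\theta)\Bigl(\frac{\Delta\psi w}{m_\theta'}\Bigr)'.$$
On the support of $\psi$ we have $|m_\theta'|\ge|m'|/2$ and $|m_\theta''|\le|m''|+|m'|$. Consequently
$$\|(f_z)_\#w-m_\#w\|_{TV}\lesssim\int(1-\psi)|w|+\eta\int\Bigl(\frac{\psi|w|+|(\psi w)'|}{|m'|}+\frac{\psi|w||m''|}{|m'|^2}\Bigr).\tag{7}$$

**Case (a).** Here $\varepsilon z_1+\rho t=\rho v$, with $v=t+z_1/2$ and $\rho^2=4/5$. The even part of $\sigma(\rho v)$ is $(8v^2-1)e^{-2v^2}$. We have
$$\mathbb E\,e^{-bv^2}=(1+b/2)^{-1/2}e^{-bt^2/(1+b/2)}.$$
Evaluating this identity and its $b$-derivative at $b=2$ gives
$$m(t)=\sqrt2\,t^2e^{-t^2}.$$

For $l=1,3$, parity gives $m_\#w=0$. For $l=2$, note that $m\propto(\varphi')^2$ and $w\propto\varphi''$. So $g(m)w$ is the derivative of a function of $\varphi'$. Since $\varphi'$ vanishes at $\pm\infty$, again $m_\#w=0$.

Now $m'=2\sqrt2\,t(1-t^2)e^{-t^2}$. Put $T=\sqrt{\log(1/\eta)}$. Let $\psi$ vanish within $\sqrt\eta$ of $\{0,\pm1\}$ and outside $[-T,T]$. Let it rise to $1$ over distances $\sqrt\eta$ and $1/T$ respectively. The first term of (7) is then $\tilde O(\sqrt\eta)$. We split the second term into two ranges.

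- On $|t|\le2$, $|m'|$ is comparable to the distance from $\{0,\pm1\}$. This range contributes $O(\eta\cdot\eta^{-1/2})$.
- On $2\le|t|\le T$, the integrand is $\tilde O(e^{t^2/2})$. This range contributes $\tilde O(\eta e^{T^2/2})$.

The total is $\tilde O(\sqrt\eta)=\tilde O(k^{-1/4})$.

**Case (b).** Here $m(t)=A\cos(\rho\omega t)$ with $A=e^{-\omega-\varepsilon^2\omega^2/2}$, and $\vartheta_0=\rho^2/(2+2\rho^2)$. The Fourier coefficients of the periodic function $g\circ m$ have modulus at most $1$, and $\int w=0$. Hence
$$\|m_\#w\|_{TV}\le\sum_{j\ne0}|j\rho\omega|^le^{-j^2\rho^2\omega^2/2}=k^{-\vartheta_0+o(1)}.$$

Put $\delta=\sqrt{\eta/A}=k^{-\vartheta_0+o(1)}$. Let $\psi$ vanish within $\delta$ of the critical points of $m$ and outside $[-\Lambda,\Lambda]$. Let it rise to $1$ over distance $\delta$.

There are $\tilde O(1)$ critical points in this interval. Moreover $|m'|$ is at least a constant times $A$ times the distance to the nearest critical point, and $|m''|=\tilde O(A)$. So (7) is $\tilde O(\delta+\eta/(A\delta))=\tilde O(\delta)$. $\square$

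## Appendix C: Matching upper bounds

### C.1 Three routines

Each routine repeats the following step $O(\Lambda)$ times on fresh examples, so its total failure probability is $o(1)$.

**Lemma 11.** *Let $V\in\mathbb R^N$ have mean $\theta v^*$ with $\|v^*\|=1$, and second moment $O(1)$ in every unit direction. Suppose $n\theta^2\ge\Lambda^3\alpha N$ with $\alpha\ge1/N$. With probability $1-O(\Lambda^{-2})$, the normalized average of $n$ independent copies has overlap at least $\min\{2\alpha,1-16/\Lambda\}$ with $v^*$.*

*Proof.* By Markov's inequality, with the stated probability the error along $v^*$ is at most $\Lambda/\sqrt n\le|\theta|/2$, and the squared orthogonal error is at most $\Lambda^2N/n$. The overlap is then at least
$$\frac{n\theta^2}{n\theta^2+4\Lambda^2N}\ge\frac{\Lambda\alpha}{\Lambda\alpha+4}.$$
For large $d$, this is at least $2\alpha$ if $\alpha\le1/4$, and at least $1-16/\Lambda$ otherwise. $\square$

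Call a known function $g(z,y)$ an *$(l,\chi)$-probe* if $\mathbb Eg^4=O(1)$ and $\mathbb E[gh_l(t)]^2\ge\chi$.

**Lemma 12.** *Fix $l\ge2$. The following can be done in polynomial time.*

*(i) Given an $(l,\chi)$-probe and a vector of overlap at least $\alpha\ge1/d$, recover $u$ from $\tilde O(d\alpha^{2-l}/\chi)$ examples.*

*(ii) Given only an $(l,\chi)$-probe, recover $u$ from $\tilde O(d^{l/2}/\chi)$ examples.*

*(iii) Let $g(z,y)\in\mathbb R^k$ have fourth moment $O(1)$ in every unit direction, and let $\mathbb E[gx^\top]=\theta cu^\top$ with $\theta^2\ge\chi$. For $1\le R\le d$, attain overlap $\frac12\sqrt{R/d}$ with probability $1-o(1)$ from $\tilde O(\sqrt{d\max(k,R)}/\chi)$ examples. If $R=d$, recover $u$.*

*Proof.* We have $\mathbb E[g\mathbf H_l(x)]=\mathbb E[gh_l(t)]\,u^{\otimes l}$. Each vector $V$ below has bounded directional second moments, by Cauchy–Schwarz and hypercontractivity. Square brackets denote tensor contraction.

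(i) Given the current unit vector $v$, apply Lemma 11 to $V=g\,\mathbf H_l(x)[v^{\otimes(l-1)}]$. Its mean is a multiple of $u$, with squared norm at least $\chi\langle u,v\rangle^{2(l-1)}$. With $O(\Lambda^3d\alpha^{2-l}/\chi)$ examples per round, the overlap doubles until it reaches $1-16/\Lambda$.

(ii) If $l=2r+1$, use $V=d^{-r/2}g\,\mathbf H_l(x)[I^{\otimes r}]$. Its mean has squared norm at least $\chi d^{-r}$. One step gives overlap $d^{-1/2}$, and (i) finishes.

If $l=2r+2$, use $V=d^{-r/2}g\,\mathbf H_l(x)[I^{\otimes r}\otimes v]$. Its mean has squared norm at least $\chi d^{-r}\langle u,v\rangle^2$. A random start has overlap at least $1/(d\Lambda)$ with probability $1-o(1)$. With $\Lambda^4d^{l/2}/\chi$ examples per round, the first round reaches overlap $1/d$ and later rounds double it.

(iii) Put $\alpha_0=\sqrt{\max(k,R)/d}$, and use $\Lambda^3d\alpha_0/\chi$ examples per step. Suppose $b$ has overlap at least $B\in[1/k,1]$ with $c$. Initially, take $b=e_1$ and $B=1/k$.

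A step with $V=\langle g,b\rangle x$ gives $v$ whose overlap with $u$ is at least $\min\{2B\alpha_0,1-16/\Lambda\}$. Lemma 11 applies because $B\alpha_0\ge1/\sqrt{dk}\ge1/d$. If $B\ge1/2$, we are done.

Otherwise, take a step with $V=g\langle x,v\rangle\in\mathbb R^k$. Since $d\alpha_0\cdot B\alpha_0\ge kB$, the new $b$ has overlap at least $\min\{2B,1/2\}$ with $c$. Repeat. $\square$

### C.2 Proof of Theorem 4(b)

By (1), each term $\chi\alpha^l$ of $\Psi_2$ comes with an $(l,\tilde\Omega(\chi))$-probe.

- For $l=p$ and $l=q$, take $g=y$. Then $\mathbb E[gh_l(t)]$ is $\mu_l\rho^l$ for even $l$, and $\mu_l\rho^l\bar s$ for odd $l$.
- For $l=2<q$, take $g=yk^{-1/2}\sum_ih_{q-2}(z_i)$. Then $\mathbb E[gh_2(t)]=k^{-1/2}\sigma_{2,q-2}$.

Next, $\tilde O(R/\Psi_1(R))$ examples give overlap $\alpha/2$, and recover $u$ if $R=d$. For $q=1$, apply Lemma 11 to $V=yx$, whose mean is $\mu_1\rho\bar s\,u$. For $q\ge2$, apply Lemma 12(iii) to $g=(y\,h_{q-1}(z_i))_{i\le k}$, for which $\mathbb E[gx^\top]=k^{-1/2}\sigma_{1,q-1}\,cu^\top$.

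There are now three cases.

1. If $\Psi_2(1)\ge\Psi_1(1)$, some term of $\Psi_2$ has $d^{l/2}/\chi\le6n^*$. Apply Lemma 12(ii).
2. If $\Psi_1(d)\ge\Psi_2(d)$, then $d/\Psi_1(d)\le2n^*$. Apply the preceding paragraph with $R=d$.
3. Otherwise, by continuity, some $R$ has $\Psi_1(R)=\Psi_2(R)\ge R/(2n^*)$. The preceding paragraph gives overlap $\alpha/2$. Some term of $\Psi_2$ has $d\alpha^{2-l}/\chi\le6n^*$, so Lemma 12(i) finishes. $\square$

### C.3 The algorithm in Theorem 6(a)

The function $m$ attains its maximum $m_*$ at $\pm1$, and $m_*-m(t)\asymp\min\{1,(|t|-1)^2\}$. We obtain a warm start from the examples whose label exceeds $m_*$. Let $g=\mathbf 1\{y>m_*\}$ and $\pi(t)=\mathbb E[g\mid t]$.

By Hoeffding's inequality, $\pi(t)\le1/d$ unless $\bigl||t|-1\bigr|\le\Lambda k^{-1/4}$. Hence $\mathbb E[g(1+t^2)]=O(\Lambda k^{-1/4})$.

Let $\varsigma(t)^2=\frac12\sum_\pm\operatorname{Var}\sigma(\varepsilon z_1\pm\rho t)$. This function is even, and is $\Theta(1)$ on $[-2,2]$. Given $t$, the label is an average of $k$ independent bounded variables, and its variance is $(\varsigma(t)^2+O(|\bar s|))/k$. For $|t|\le2$, the Berry–Esseen theorem gives
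$$\pi(t)=\Phi\Bigl(\frac{\sqrt k\,(m(t)-m_*)+\sqrt k\,\bar s\,m_o(t)}{\varsigma(t)}\Bigr)+O(\Lambda/\sqrt k),$$
where $\Phi$ is the Gaussian distribution function.

For $t>0$ we have $m_o(t)=\mathbb E\tanh(\varepsilon z_1+\rho t)>0$. So, up to the error term, $\pi(t)-\pi(-t)$ has the sign of $\bar s$ throughout $(0,2]$. For typical $s$, its magnitude is $\Omega(1/\Lambda)$ when $|t-1|\le k^{-1/4}$. Therefore $|\mathbb E[gt]|=\Omega(k^{-1/4}/\Lambda)$.

The vector $V=k^{1/8}\Lambda^{-1/2}gx$ thus satisfies the hypotheses of Lemma 11 with $\theta^2=\tilde\Omega(k^{-1/4})$. So $\tilde O(dk^{1/6})$ examples give overlap $\alpha=k^{-1/12}$.

Finally, $\mathbb E[t^2e^{-t^2}(t^4-6t^2+3)]=-4/(9\sqrt3)\ne0$, so $y$ is a $(4,\Omega(1))$-probe. Lemma 12(i) recovers $u$ from $\tilde O(d\alpha^{-2})=\tilde O(dk^{1/6})$ further examples. $\square$

### C.4 Proof of Proposition 7

Write $f_{u,s}$ for the teacher with parameters $(u,s)$. Projecting (1) onto the degree-$p$ Hermite polynomials in $x$ alone gives
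$$\|f_{u,s}-f_{u',s'}\|_2^2\ge2\mu_p^2\rho^{2p}\,(1-\langle u,u'\rangle^p).$$
In the other direction, for $\langle u,u'\rangle\ge0$ the triangle inequality gives
$$\|f_{u,s}-f_{u',s}\|_2^2\le2\sum_j\mu_j^2\,(1-\langle u,u'\rangle^j).$$
The right side tends to $0$ as $u'\to u$, uniformly in $d$, $k$ and $\xi$.

Minimize the empirical squared loss over all $s'$ and over $u'$ in a net of sufficiently small constant radius. There are $e^{O(d)}$ candidates and the loss is bounded. By Hoeffding's inequality and a union bound, $O(d)$ examples estimate every candidate's loss to any fixed accuracy, with probability $1-o(1)$. A candidate's excess population loss is $\|f_{u,s}-f_{u',s'}\|_2^2$, so the two displays show that the minimizer has overlap at least $1-\delta$. $\square$
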